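# Detecting Intermittent Error Correction in Time-Varying VECMs: A Trichotomy in the Cointegration Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much error correction is needed for cointegration to be detected when the adjustment coefficients may change, and vanish, at unknown dates. The model has fixed dimension $d$, an unknown constant cointegration matrix of rank $r<d$, nonrandom and non-explosive adjustment, $I(0)$ errors, and no deterministic terms. The signal is the sum over time of the slowest adjustment speed among the $r$ relations. With constant coefficients, a signal of order one already gives nontrivial power. With time-varying coefficients, we show that the answer follows the recurrence of a random walk in dimension $r$. Under Gaussian errors, the minimax detection boundary has exact order $\log T$ for $r\ge3$ and $(\log T)^2$ for $r=2$, whether or not the coefficients are smooth. For $r=1$ it is polynomial. With $s\ge0$ bounded derivatives, it lies between $T^{1/(10s+10)}$ and $T^{1/(4s+4)}(\log T)^{3/2}$; we do not determine the exact exponent. At the lower bounds, no test has worst-case asymptotic power above its size, even if the errors are known white noise. The upper bounds are attained by a scan of returns to equilibrium, which estimates no short-run parameter and also locates periods of error correction. For its size, and for its power when $r\ge3$, a Cramér-type condition replaces Gaussianity.

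**Keywords:** Cointegration, Detection Boundary, Intermittent Error Correction, Recurrence, Time-Varying Parameters

## 1 Introduction

Vector error-correction models (VECMs) are the usual device for asking whether an economic theory ties several integrated series together. In applications, the tie often seems to be present only part of the time. For example, Gao, Peng and Yan (2023), henceforth GPY, find that U.S. interest rates respond to the term spread as the expectations hypothesis predicts mainly during spells of high inflation. Such findings raise a basic question. If adjustment can be switched on and off at unknown dates, how much of it is needed before the data can reveal it?

The existing literature addresses neighbouring questions. With constant coefficients, the trace test has nontrivial power against adjustment speeds of order $1/T$ (Johansen, 1995). Segmented and subsample tests (Kim, 2003; Davidson and Monticini, 2010; Kvist and Vera-Valdés, 2026) are designed for stationary regimes that fill a positive fraction of the sample. For a scalar series, Bykhovskaya and Phillips (2020) study point-optimal tests against a given path of near-unit roots, and Andrews and Li (2024) give inference at a single date. GPY allow all short-run parameters to vary smoothly, but they require the adjustment matrix to have full rank at every date. Liao and Wang (2026) also hold the rank fixed. That requirement excludes both the hypothesis of no error correction and the alternative that it occurs intermittently. We know of no minimax theory for this testing problem.

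We therefore consider

$$\Delta y_t=\alpha_t\beta^\top y_{t-1}+v_t,\qquad 1\le t\le T,\qquad y_0=0, \tag{1.1}$$

where $y_t\in\mathbb R^d$, $\beta$ is an unknown $d\times r$ matrix with $1\le r<d$, the $\alpha_t$ are nonrandom, and $v_t$ is an $I(0)$ process with time-varying dynamics. The equilibrium error $z_t=\beta^\top y_t$ satisfies $z_t=R_tz_{t-1}+\beta^\top v_t$ with $R_t=I_r+\beta^\top\alpha_t$. We define the adjustment speed and the cumulative adjustment by

$$a_t=1-|R_t|^2,\qquad A(I)=\sum_{t\in I}a_t,\qquad A_T=A(\{1,\dots,T\}).$$

Over an interval $I$, an initial disequilibrium is multiplied by at most $e^{-A(I)/2}$. Note that $a_t$ refers to the slowest direction, so it is positive only when all $r$ relations are being corrected. The null hypothesis is $\alpha_t\equiv0$.

The methodological difficulty is as follows. A Brownian motion $Z$ conditioned to vanish at $\tau_0$ has drift $-Z(\tau)/(\tau_0-\tau)$. It is thus an error-correction model whose cumulative adjustment diverges logarithmically. Every chance return of a random walk to equilibrium can be read in this way, and the problem is to find how many such returns can pass for error correction at once. A random walk is recurrent in dimension one, barely recurrent in dimension two, and transient beyond. The detection problem splits in the same way.

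Our contributions are as follows.

1. We obtain the following detection boundaries for $A_T$ under Gaussian errors, when the adjustment path has $s\ge0$ bounded derivatives. The case $s=0$ imposes no smoothness.

| Rank | No nontrivial worst-case power at | Uniformly consistent detection when |
|---|---|---|
| $r\ge3$ | $A_T\ge c\log T$ | $A_T\gg\log T$ |
| $r=2$ | $A_T\ge c(\log T)^2$ | $A_T\gg(\log T)^2$ |
| $r=1$ | $A_T\ge T^{1/(10s+10)}$ | $A_T\gg T^{1/(4s+4)}(\log T)^{3/2}$ |

2. We construct a procedure that attains the last column without knowing $\beta$, $s$ or the short-run dynamics. It reports intervals of dates, and with probability tending to one every reported interval contains a date with $\alpha_t\ne0$.

3. We show that the lower bounds already hold for infinitely differentiable adjustment paths and known white noise errors. They therefore differ from the near-observational equivalence results of Cochrane (1991) and Faust (1996), which exploit unrestricted serial correlation.

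Several tools come from earlier work. The Fourier bound on moments of occupation sums follows Berman (1973), and scanning over intervals and scales follows Dümbgen and Spokoiny (2001). The order $T^{1/4}$ appears in Dobrushin's (1955) theorem on zero-mean additive functionals. The order $(\log T)^2$ appears in the bound of Erdős and Taylor (1960) on planar local times. Our lower bounds use the second moment method (Ingster and Suslina, 2003), as in the hidden path problems of Arias-Castro et al. (2008). The link between bridges and local time is classical (see, e.g., Pitman and Tang, 2015), and our prior for $r=2$ is inspired by the description of thick points in Bass, Burdzy and Khoshnevisan (1994).

Section 2 presents the procedure and the theory, and Section 3 concludes. The proofs are in Appendix A.

We use the following notation. The symbol $|\cdot|$ denotes the Euclidean norm, the spectral norm, or the size of a finite set, and $|\cdot|_F$ is the Frobenius norm. We write $\tau_t=t/T$. Positive constants $c$ and $C$ may change from line to line. They depend only on $d$, $s$ and the constants $c_0$ and $C_0$ introduced below. The relation $a\asymp b$ means $cb\le a\le Cb$, and $a\gg b$ means $a/b\to\infty$. All parameters except $d$ and $r$ may depend on $T$.

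## 2 The Methodology and Asymptotics

Section 2.1 states the assumptions, Section 2.2 develops the test, and Section 2.3 gives the limits that no test can pass.

### 2.1 The Model

**Assumption 1.** For a constant $c_0\in(0,1/2]$, the following conditions hold.

1. The singular values of $\beta$ lie in $[c_0,1/c_0]$. For all $t$, $|\alpha_t|\le1/c_0$ and $|R_t|\le1$.
2. The stacked vector $v=(v_1^\top,\dots,v_T^\top)^\top$ has mean zero and $|\mathrm{Var}(v)|\le1/c_0$.
3. For all $\theta_1,\dots,\theta_T\in\mathbb R^d$,
$$\Big|E\exp\Big(\mathrm i\sum_t\theta_t^\top v_t\Big)\Big|\le\exp\Big(-c_0\sum_t\min(|\theta_t|^2,1)\Big).$$

**Assumption 2.** The vector $v$ is Gaussian.

Assumption 1.1 rules out explosive behaviour and leaves the timing of adjustment free. Assumption 1.3 is a Cramér-type condition. For Gaussian errors it is equivalent to $\mathrm{Var}(v)\ge2c_0I$.

Assumptions 1.2 and 1.3 hold for a stable time-varying VAR

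$$v_t=\sum_{j=1}^pB_{j,t}v_{t-j}+\omega_t\varepsilon_t$$

with bounded coefficients, uniformly nonsingular $\omega_t$, and i.i.d. centred innovations that have a density and finite variance. To check Assumption 1.3, let $\eta_t^\top$ be the coefficient of $\omega_t\varepsilon_t$ in $\sum_t\theta_t^\top v_t$. Then $\theta_t=\eta_t-\sum_jB_{j,t+j}^\top\eta_{t+j}$, so $\sum_t\min(|\theta_t|^2,1)\le C\sum_t\min(|\eta_t|^2,1)$. Cramér's condition for $\varepsilon_t$ now gives the claim.

With such errors, (1.1) is a VECM with $p$ lagged differences and time-varying coefficients. In the other direction, take $\beta$ orthonormal. Lemma 2.1 of GPY shows that, apart from the initial value, their model is (1.1) with $\alpha_t\equiv-\beta$ and a stable time-varying VAR for $v_t$. Thus (1.1) contains their rank $r$ model, their rank zero model, and arbitrary switching between the two.

### 2.2 Detecting and Locating Error Correction

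Let $k=\min(r,3)$. Call $(I,\ell)$ *admissible* if $I\subset\{1,\dots,T\}$ is an interval, $\ell^2\in\{1,2,4,\dots\}$, and $n:=|I|/\ell^2\ge2$. For $x\in\mathbb R^k$, define

$$g_k(x)=\int_{\mathbb R^k}\cos(\theta^\top x)\,\hat g_k(\theta)\,d\theta,\qquad \hat g_k(\theta)=\big(|\theta|^{2-k}+n^{-1/4}1\{k=1\}\big)e^{-|\theta|^2/2}.$$

In particular, $g_2(x)=2\pi e^{-|x|^2/2}$ and

$$g_3(x)=\frac{4\pi}{|x|}\int_0^{|x|}e^{(u^2-|x|^2)/2}\,du\ \ge\ \frac{4\pi}{1+|x|^2}. \tag{2.1}$$

The inequality follows from $u^2-|x|^2\ge-2|x|(|x|-u)$. For a $d\times k$ matrix $B$ with orthonormal columns, put

$$G(I,\ell,B)=\frac1{\ell^2}\sum_{t\in I}g_k\big(B^\top y_t/\ell\big),\qquad \kappa=\begin{cases}n^{1/4},&k=1,\\ \log T,&k=2,\\ 1,&k=3.\end{cases}$$

We *flag* $I$ if $\sup_BG(I,\ell,B)>C_0\kappa\log T$ for some $\ell$ with $(I,\ell)$ admissible. We reject $\alpha_t\equiv0$ if any interval is flagged.

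The power $|\theta|^{2-k}$ is chosen so that, in every dimension, it contributes a term of order $1/(1+\sigma^2)$ to $Eg_k(x)$ when $x\sim N(0,\sigma^2I_k)$. Hence $G$ estimates a sum of reciprocal variances of the equilibrium error, and this sum bounds the cumulative adjustment (Lemma A.2). For $k=1$ the leading part of $g_1$ integrates to zero, which cancels the $\sqrt T$ chance visits of a random walk to the origin.

**Theorem 2.1.** *Let Assumption 1 hold. If $C_0$ exceeds a constant depending only on $d$ and $c_0$, then, with probability at least $1-C/T$, every flagged interval contains a date with $\alpha_t\neq0$.*

The statement holds whatever happens outside the interval in question. It therefore controls both the size of the test and the family-wise error of the reported periods. From now on $C_0$ is fixed as in Theorem 2.1.

For an integer $s\ge1$, call the path *$s$-smooth* if $\alpha_t=\alpha(\tau_t)$ for a function $\alpha(\cdot)$ whose derivatives up to order $s$ are bounded by $1/c_0$. Every path is called $0$-smooth.

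**Theorem 2.2.** *Let Assumption 1 hold. If $r\le2$, let Assumption 2 hold as well.*

1. *For every nonrandom interval $I$,*
$$\Pr(I\text{ is not flagged})\le\frac{C}{A(I)}\times\begin{cases}|I|^{1/4}\log T,&r=1,\\ (\log T)^2,&r=2,\\ \log T,&r\ge3.\end{cases}$$
2. *If $r=1$ and the path is $s$-smooth with $s\ge1$, then*
$$\Pr(\text{no interval is flagged})\le\frac{C\,T^{1/(4s+4)}(\log T)^{3/2}}{A_T}+\frac{C}{\sqrt{\log T}}.$$

No minimum episode length, spacing or number of episodes is required.

The procedure can also test a maintained rank $r_0\ge1$ against $r<d-r_0$ further relations. Normalize the maintained cointegration matrix to have $I_{r_0}$ as its top block, as GPY do, and apply the scan to the last $d-r_0$ series. In the maintained model, their differences and the $r_0$ equilibrium errors form a stable time-varying VAR. Assumptions 1.2 and 1.3 pass to subvectors, so Theorem 2.1 applies under the innovation conditions of Section 2.1.

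### 2.3 The Limits of Detection

Let $P_0$ be the law of the data when $\alpha_t\equiv0$ and the $v_t$ are i.i.d. $N(0,I_d)$. Let $P_{\beta,b}$ be the law under the same errors when $\beta$ is orthonormal and $\alpha_t=-b(\tau_t)\beta$.

For an integer $s\ge0$, let $\mathcal A_s(A^*)$ be the set of laws $P_{\beta,b}$ with $A_T\ge A^*$, where $b$ is infinitely differentiable, $0<b\le1/2$, and $|b^{(j)}|\le1$ for $j\le s$.

**Theorem 2.3.** *Fix $d>r\ge1$ and $s\ge0$. There is $c>0$ such that the following holds for*

$$A_T^*=\begin{cases}T^{1/(10s+10)},&r=1,\\ c(\log T)^2,&r=2,\\ c\log T,&r\ge3.\end{cases}$$

*There are mixtures $\bar P_T$ of laws in $\mathcal A_s(A_T^*)$ whose total variation distance from $P_0$ tends to zero. Consequently, every sequence of tests satisfies*

$$\limsup_{T\to\infty}\Big\{\inf_{P\in\mathcal A_s(A_T^*)}P(\text{reject})-P_0(\text{reject})\Big\}\le0.$$

*For $r=1$, the same holds when $\beta$ is any given, known unit vector.*

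The laws $P_0$ and $P_{\beta,b}$ above satisfy Assumptions 1 and 2 and have $s$-smooth paths. Theorems 2.1–2.3 therefore give the following result.

**Corollary 2.1.** *Over the models that satisfy Assumptions 1–2 and have $s$-smooth paths, the minimax detection boundary for $A_T$ has exact order $\log T$ if $r\ge3$, and $(\log T)^2$ if $r=2$. If $r=1$, it lies between $T^{1/(10s+10)}$ and $T^{1/(4s+4)}(\log T)^{3/2}$.*

Each law in $\mathcal A_s(A^*_T)$ also satisfies Assumption 1 of GPY, with cointegration rank $r$ at every date. Take any rank estimator that is consistent under $P_0$. By Theorem 2.3, it selects rank zero with probability tending to one along some sequence of these rank $r$ models. For $r=1$, this happens although an initial disequilibrium is multiplied over the sample by at most $\exp(-T^{1/(10s+10)}/2)$.

Smoothness is thus irrelevant to the order of the boundary for $r\ge2$, and it cannot remove the polynomial cost for $r=1$. A single spread, as in the bivariate systems studied by GPY, is the hardest case. If several spreads are corrected during the same periods, testing them jointly reduces the required signal from a power of $T$ to a power of $\log T$.

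## 3 Conclusions

We have studied how much cumulative adjustment is needed to detect error correction with unknown timing. Under Gaussian errors, the answer is of order $\log T$ for three or more relations, of order $(\log T)^2$ for two, and polynomial for one. A scan of returns to equilibrium attains the first two orders and locates the periods concerned.

The exact exponent for $r=1$ remains open. We have also not treated deterministic terms, adjustment coefficients that depend on the data, or power under non-Gaussian errors when $r\le2$. The results concern rates. The constant $C_0$ has not been calibrated for finite samples, and we report no simulations.

# Appendix A

Appendix A.1 sets up notation and Appendix A.2 states the preliminary lemmas. Appendix A.3 proves the main results, and Appendix A.4 proves the lemmas.

## A.1 Extra Notation

**For the upper bounds.** Fix an admissible pair $(I,\ell)$. Let $\nu_0=0$ and $\nu_t=(1-a_t)\nu_{t-1}+1$. Put

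$$w_t=\ell^2+\nu_t,\qquad \Theta=\sum_{t\in I}\frac1{w_t},\qquad \tilde A=\sum_{t\in I}\min(a_t,\ell^{-2}).$$

Note that $1\le w_t\le2T$. For $j\le t$ and $x>0$, let

$$D_{jt}=\frac{\ell^2}{w_j}+\sum_{j<i\le t}\frac1{w_i},\qquad h_p(x)=\frac{e^{-x}}{(1-e^{-x})^p}.$$

Choose an $r\times k$ matrix $Q$ such that $B_0=\beta Q$ has orthonormal columns, and let $x_t=B_0^\top y_t=Q^\top z_t$. The singular values of $Q$ lie in $[c_0,1/c_0]$.

Let $\xi_t$ and $\xi_t'$ be i.i.d. $N(0,I_k)$ and independent of $v$. Put $\tilde x_t=x_t+\ell\xi_t$ and $\tilde x'_t=x_t+\ell\xi'_t$. We write $\rho_{jt}$ for the largest canonical correlation between $\tilde x_j$ and $\tilde x_t'$.

**For the lower bounds.** Let $W$ be the coordinate process on $C([0,1],\mathbb R^d)$. Unmarked expectations refer to Wiener measure. Let $\phi_\epsilon$ be the $N(0,\epsilon I_r)$ density.

A *pinning* is a triple $\pi=(\beta,S,\epsilon)$, where $\beta$ is orthonormal, $S=\{\sigma_1<\dots<\sigma_K\}\subset(0,1]$ and $\epsilon>0$. It defines a Gaussian law $\mathbb P_\pi$ with density

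$$L_\pi=\frac{\prod_{\sigma\in S}\phi_\epsilon(\beta^\top W(\sigma))}{E\prod_{\sigma\in S}\phi_\epsilon(\beta^\top W(\sigma))}$$

relative to Wiener measure. With $\sigma_0=0$, its *strength* and *mass* are

$$N(\pi)=K/\epsilon,\qquad M(\pi)=\sum_{i=1}^K\log\Big(1+\frac{\sigma_i-\sigma_{i-1}}\epsilon\Big).$$

A sequence of priors $\Pi_T$ on pinnings with $S\subset[1/2,1]$ is called *tame* if $L=\int L_\pi\,d\Pi_T$ has the following property. For each $\eta>0$ there is $C_\eta<\infty$ such that, for all large $T$, some functional $\tilde L$ of $(W(\tau))_{1/2\le\tau\le1}$ satisfies

$$0\le\tilde L\le L,\qquad E\tilde L\ge1-\eta,\qquad E\tilde L^2\le C_\eta.$$

## A.2 Preliminary Lemmas

**Lemma A.1.** *Let Assumption 1 hold, let $(I,\ell)$ be admissible, and suppose that $\alpha_t=0$ on $I$. For each $B$ and each integer $m\ge1$,*
$$|E\,G(I,\ell,B)^m|\le eT\,m!\,(C\kappa)^m.$$

**Lemma A.2.** *Let Assumption 1 hold.*

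1. *$\tilde A\le2\Theta+2+\log(2T)$.*
2. *$|\mathrm{Var}(x_t)|\le C\nu_t$. If $r=1$ and Assumption 2 holds, then $\mathrm{Var}(x_t)\asymp\nu_t$.*
3. *Let $r\le2$ and let Assumption 2 hold. For $p\in\{1/2,1,3/2\}$ and any weights $\mu_t\ge0$,*
$$\sum_{j,t\in I}\mu_j\mu_t\frac{\rho_{jt}^2}{(1-\rho_{jt}^2)^p}\le C\sum_{j,t\in I,\ j\le t}\mu_j\mu_t\,h_p(D_{jt}).$$
4. *$\sum_{t\ge j}h_1(D_{jt})/w_t\le C\log T$ and $\sum_{t\ge j}h_{3/2}(D_{jt})/w_t\le C\sqrt{w_j}/\ell$.*

**Lemma A.3.** *Let the assumptions of Theorem 2.2 hold. Let $(I,\ell)$ be admissible, with $\ell=1$ if $r\ge2$. Then*
$$\Pr\big(G(I,\ell,B_0)\le C_0\kappa\log T\big)\le C\kappa\log T/\tilde A.$$

**Lemma A.4.** *Let $N_T^{s+1}=o(T)$. For large $T$, each pinning $\pi$ with $N(\pi)\le N_T$ and $M(\pi)\ge1$ can be assigned a function $b$ such that $P_{\beta,b}\in\mathcal A_s(M(\pi))$. Moreover, uniformly in $\pi$, the total variation distance between $P_{\beta,b}$ and the $\mathbb P_\pi$-law of $(\sqrt T\,W(\tau_t))_{t\le T}$ tends to zero.*

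**Lemma A.5.** *Let $\Pi_T$ be tame and let $J=\lfloor\log\log T\rfloor$. Draw $(\beta,S,\epsilon)$ from $\Pi_T$, and draw $j$ independently and uniformly from $\{1,\dots,J\}$. Let $\bar L$ be the average of $L_\pi$ over the rescaled pinnings $\pi=(\beta,4^{-j}S,4^{-j}\epsilon)$. Then $E|\bar L-1|\to0$.*

**Lemma A.6.** *There are $c>0$, $\zeta<1$ and tame priors such that, for large $T$, almost every pinning satisfies $N(\pi)\le T^{\zeta/(s+1)}$ and $M(\pi)\ge A_T^*$. For $r=1$, the prior can be supported on any given unit vector $\beta$.*

## A.3 Proofs of the Main Results

**Proof of Theorem 2.1.** Let $\alpha_t=0$ on $I$. Summing the even moments in Lemma A.1 gives $E\cosh(G/(2C\kappa))\le2eT$. Hence, for each fixed $(I,\ell,B)$,

$$\Pr(G>x\kappa)\le4eTe^{-cx}. \tag{A.1}$$

Since $|R_t|\le1$, we have $\max_t|z_t|\le C\sum_t|v_t|$, and so $\max_t|y_t|\le CT\sum_t|v_t|$. By Markov's inequality, $\max_t|y_t|\le T^3$ outside an event of probability $C/T$. The function $g_k$ is Lipschitz with constant $C$. Outside that event, moving $B$ by $T^{-4}$ therefore changes $G$ by at most $C$.

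The matrices $B$ have a $T^{-4}$-net with at most $(CT^4)^{3d}$ points, and there are at most $T^3$ admissible pairs. A union bound in (A.1) with $x=C_0\log T-C$ completes the proof. ∎

**Proof of Theorem 2.2.** (1). The bound is trivial if $|I|=1$. Otherwise, apply Lemma A.3 with $\ell=1$, in which case $\tilde A=A(I)$.

(2). The function $a(\tau)=1-(1+\beta^\top\alpha(\tau))^2$ satisfies $|a^{(s)}|\le C$. Choose an admissible scale with

$$H:=\ell^{-2}\asymp\big((\log T)^2/T\big)^{s/(s+1)}.$$

Suppose first that $a_t\le H$ for all $t$. Apply Lemma A.3 to the whole sample. Then $\tilde A=A_T$ and $n=TH\le CT^{1/(s+1)}(\log T)^2$, which gives the first term of the bound.

Suppose instead that $a_t>H$ for some $t$. Take an interval in $[0,1]$ that contains $\tau_t$ and has length $\delta=c_1H^{1/s}$. For small $c_1$, the Taylor polynomial $p$ of $a$ at $\tau_t$, of degree $s-1$, is within $H/4$ of $a$ on this interval.

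We have $\max|p|\ge H$, and Markov's inequality for polynomials gives $\max|p'|\le2s^2\max|p|/\delta$. Hence $|p|\ge H/2$ on a subinterval of length $\delta/(4s^2)$. Let $I$ be the set of dates in that subinterval. On $I$ we have $a_t=|a_t|\ge H/4$. Thus $\tilde A\ge n/4$, where $n\asymp TH^{1+1/s}\asymp(\log T)^2$. Lemma A.3 bounds the probability that $I$ is not flagged by $Cn^{-3/4}\log T\le C/\sqrt{\log T}$. ∎

**Proof of Theorem 2.3.** Take the priors of Lemma A.6 and rescale them as in Lemma A.5. Rescaling leaves the mass unchanged and multiplies the strength by at most $4^J\le(\log T)^2$. Hence Lemma A.4 applies to every rescaled pinning.

Let $\bar P_T$ be the resulting mixture of the laws $P_{\beta,b}$. Under Wiener measure, $(\sqrt T\,W(\tau_t))_{t\le T}$ has law $P_0$. The total variation distance between $\bar P_T$ and $P_0$ is therefore at most $E|\bar L-1|/2+o(1)$, which tends to zero. Finally, the smallest power over $\mathcal A_s(A^*_T)$ is at most the power under $\bar P_T$. ∎

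## A.4 Proofs of the Preliminary Lemmas

**Proof of Lemma A.1.** Write $I=\{t_0+1,\dots,t_0+|I|\}$. For $t\in I$, we have $y_t=y_{t_0}+\sum_{j=t_0+1}^tv_j$, where $y_{t_0}$ is a nonrandom linear function of $v_1,\dots,v_{t_0}$.

Take $t_1\le\dots\le t_m$ in $I$. Insert the Fourier integral for each factor $g_k(B^\top y_{t_i}/\ell)$, with variable $\theta_i$. Put $\eta_i=\theta_i+\dots+\theta_m$ and $\eta_{m+1}=0$. For $t_{i-1}<j\le t_i$, the coefficient of $v_j$ is $B\eta_i/\ell$. Since $\hat g_k\ge0$, Assumption 1.3 gives

$$\Big|E\prod_{i=1}^m g_k(B^\top y_{t_i}/\ell)\Big|\le\int\prod_{i=1}^m\hat g_k(\eta_i-\eta_{i+1})\,e^{-c_0(t_i-t_{i-1})\min(|\eta_i|^2/\ell^2,\,1)}\,d\eta.$$

Multiply the right side by $\exp\{1-(t_m-t_0)/|I|\}\ge1$, and sum each gap $t_i-t_{i-1}$ over the nonnegative integers. After division by $\ell^2$, the $i$th geometric sum is at most $Cq(\eta_i)$, where

$$q(\eta)=\frac1{n^{-1}+\langle\eta\rangle^2},\qquad\langle\eta\rangle=\min(|\eta|,1).$$

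It follows that

$$|EG^m|\le e\,m!\,C^m(\mathcal K^m1)(0),\qquad \mathcal Kf(\eta)=\int\hat g_k(\eta'-\eta)\,q(\eta')f(\eta')\,d\eta'.$$

It remains to show that $(\mathcal K^m1)(0)\le T(C\kappa)^m$.

For $k=2$, direct integration gives $\mathcal K1\le C\log(2n)\le C\log T$.

For $k=3$, let $f(\eta)=\langle\eta\rangle^{-1/2}\ge1$. Then

$$\mathcal Kf(\eta)\le C+\int_{\mathbb R^3}|\eta'-\eta|^{-1}|\eta'|^{-5/2}\,d\eta'=C+C|\eta|^{-1/2}\le Cf(\eta).$$

In the outermost integral we use $q\le n$, which gives $(\mathcal K^m1)(0)\le C^{m-1}n\int\hat g_3f\le C^mT$.

For $k=1$, let $f(\eta)=\langle\eta\rangle+n^{-1/4}$. By treating $\max(|\eta|,|\eta'|)\le1$ and its complement separately, we obtain

$$\hat g_1(\eta'-\eta)\le C\big(f(\eta)+\langle\eta'\rangle\big)e^{-(\eta'-\eta)^2/4}.$$

Against this Gaussian factor, $q(\eta')f(\eta')$ integrates to at most $C(\log(2n)+n^{1/4})\le Cn^{1/4}$. Also, $q(\eta')\langle\eta'\rangle f(\eta')$ integrates to at most $C$. Since $1\le n^{1/4}f$, we get $\mathcal Kf\le Cn^{1/4}f$. Therefore

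$$(\mathcal K^m1)(0)\le n^{1/4}(Cn^{1/4})^mf(0)=(Cn^{1/4})^m.\qquad∎$$

**Proof of Lemma A.2.** (1). Let $\tilde a_t=\min(a_t,\ell^{-2})$. Then

$$w_t\le\ell^2+(1-\tilde a_t)\nu_{t-1}+1\le(1-\tilde a_t)w_{t-1}+2.$$

Hence $\log(w_t/w_{t-1})\le-\tilde a_t+2/w_{t-1}$. Sum over $I$ and use $1\le w_t\le2T$.

(2). We have $z_t=\sum_{j\le t}\Phi_{tj}\beta^\top v_j$, where $\Phi_{tj}=R_t\cdots R_{j+1}$. Moreover $\sum_j|\Phi_{tj}|^2\le\nu_t$, with equality when $r=1$. The bounds on $\mathrm{Var}(v)$ give both claims.

(3). Here $k=r$, so $Q$ is invertible. Multiplying by $(Q^\top)^{-1}$ does not change canonical correlations. After redefining the added noise, we may thus assume that $\tilde x_t=z_t+\ell\xi_t$ and $\tilde x_t'=z_t+\ell\xi_t'$. The stacked vector of all $\beta^\top v_t$, $\xi_t$ and $\xi_t'$ then has a covariance matrix $\Sigma$ with eigenvalues in $[c,C]$.

Suppose first that $\Sigma=I$. Then $V_i=\mathrm{Var}(z_i)$ satisfies $V_i=R_iV_{i-1}R_i^\top+I_r$ and $|V_i|\le\nu_i$. The squared largest canonical correlation between $z_{i-1}$ and $z_i$ is

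$$|I_r-V_i^{-1}|\le1-1/\nu_i\le e^{-1/w_i}.$$

Between $\tilde x_j$ and $z_j$ it is at most $1-\ell^2/w_j\le e^{-\ell^2/w_j}$. For $j\le t$, the sequence $\tilde x_j,z_j,\dots,z_t,\tilde x_t'$ is a Gaussian Markov chain, so its normalized cross-covariance matrices multiply. Hence $\rho_{jt}^2\le e^{-D_{jt}}$. The same bound holds with $j$ and $t$ interchanged, and for the pair $(\tilde x_j,\tilde x_t)$ when $j<t$.

Now take a general $\Sigma$. The quantity $1-\rho_{jt}^2$ is the minimum of $\mathrm{Var}(f-f')/\mathrm{Var}(f)$ over linear functionals $f\neq0$ of $\tilde x_j$ and $f'$ of $\tilde x_t'$. Replacing $I$ by $\Sigma$ changes this ratio by a bounded factor, so

$$1-\rho_{jt}^2\ge c(1-e^{-D_{jt}}),\qquad j\le t. \tag{A.2}$$

Let $P_j$ and $P_t'$ be the Euclidean projections onto the spans of the coefficient vectors of $\tilde x_j$ and $\tilde x_t'$. Then $\rho_{jt}^2\le C|P_j\Sigma P_t'|_F^2$. Put $\bar P=\sum_{j\in I}\mu_jP_j$ and $\bar P'=\sum_{t\in I}\mu_tP_t'$, which have the same Frobenius norm. We obtain

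$$\sum_{j,t}\mu_j\mu_t\rho_{jt}^2\le C\,\mathrm{tr}(\bar P\Sigma\bar P'\Sigma)\le C|\bar P|_F^2=C\sum_{j,t}\mu_j\mu_t\,\mathrm{tr}(P_jP_t)\le C\sum_{j\le t}\mu_j\mu_te^{-D_{jt}}. \tag{A.3}$$

The last step uses the case $\Sigma=I$ for $j\ne t$, and $D_{jj}\le1$ for $j=t$.

For pairs with $D_{jt}\ge1$, the denominator $(1-\rho_{jt}^2)^p$ is bounded below by (A.2), and (A.3) applies. For pairs with $D_{jt}<1$, (A.2) bounds the ratio by $Ch_p(D_{jt})$ directly.

(4). The function $h_p$ is decreasing, and $D_{jt}-D_{j,t-1}=1/w_t$. Thus

$$\sum_{t\ge j}\frac{h_p(D_{jt})}{w_t}\le D_{jj}h_p(D_{jj})+\int_{D_{jj}}^\infty h_p(x)\,dx.$$

Now use $h_p(x)\le Cx^{-p}$, the exponential decay of $h_p$, and $D_{jj}=\ell^2/w_j\ge1/(2T)$. ∎

**Proof of Lemma A.3.** We may assume that $\tilde A\ge C'\kappa\log T$ for a large constant $C'$, since otherwise the claim is trivial. Lemma A.2.1 then gives $\Theta\ge\tilde A/4$. Write $G=G(I,\ell,B_0)$.

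*Case $k=3$.* By (2.1) and the Cauchy–Schwarz inequality,

$$\Theta^2\le G\sum_{t\in I}\frac{1+|x_t|^2}{w_t^2}.$$

By Lemma A.2.2, the last sum has mean at most $C\Theta$. Markov's inequality gives $\Pr(G\le C_0\log T)\le C\log T/\Theta$.

*Case $k=2$.* Gaussian integration gives

$$Eg_2(x_t)=2\pi\det\mathrm{Var}(\tilde x_t)^{-1/2}\ge c/w_t.$$

Similarly, $Eg_2(x_j)g_2(x_t)=(2\pi)^2\det\mathrm{Var}(\tilde x_j,\tilde x_t')^{-1/2}$. There are two canonical correlations, each at most $\rho_{jt}$, so

$$Eg_2(x_j)g_2(x_t)\le\frac{Eg_2(x_j)\,Eg_2(x_t)}{1-\rho_{jt}^2}.$$

Let $G^*=\sum_{t\in I}g_2(x_t)/(w_tEg_2(x_t))$. Then $G\ge cG^*$ and $EG^*=\Theta$. Parts 3 and 4 of Lemma A.2, with $p=1$ and $\mu_t=1/w_t$, give $\mathrm{Var}(G^*)\le C\Theta\log T$. Chebyshev's inequality proves the claim.

*Case $k=1$.* Write $G=G_1+n^{-1/4}G_0$, where

$$G_p=\ell^{p-1}\sum_{t\in I}\int_{\mathbb R}\cos(\theta x_t)|\theta|^pe^{-\ell^2\theta^2/2}\,d\theta.$$

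Let $\varsigma_t^2=\mathrm{Var}(\tilde x_t)\asymp w_t$ and $\Lambda=\sum_{t\in I}(\ell\sqrt{w_t})^{-1}$. Then $EG_1\asymp\Theta$ and $EG_0\asymp\Lambda$. Furthermore,

$$\mathrm{Var}(G_p)=\ell^{2p-2}\sum_{j,t\in I}\frac{F_p(\rho_{jt})}{(\varsigma_j\varsigma_t)^{p+1}},\qquad F_p(\rho)=\iint|\theta\eta|^pe^{-(\theta^2+\eta^2)/2}\big(\cosh(\rho\theta\eta)-1\big)\,d\theta\,d\eta.$$

For $m\ge1$, the coefficient of $\rho^{2m}$ in $F_p$ is

$$\frac{2^{2m+p+1}\,\Gamma(m+(p+1)/2)^2}{(2m)!}\asymp m^{p-1/2}.$$

Hence $F_p(\rho)\le C\rho^2(1-\rho^2)^{-p-1/2}$. Parts 3 and 4 of Lemma A.2 now give

$$\mathrm{Var}(G_1)\le C\sum_{j\in I}\frac1{w_j}\cdot\frac{\sqrt{w_j}}\ell=C\Lambda.$$

For $G_0$, use in addition the Cauchy–Schwarz inequality and $h_{1/2}^2\le h_1$. This gives

$$\mathrm{Var}(G_0)\le C\sum_{j\in I}\frac{1}{\ell\sqrt{w_j}}\cdot\frac{\sqrt{|I|}}{\ell}\Big(\sum_{t\ge j}\frac{h_1(D_{jt})}{w_t}\Big)^{1/2}\le C\Lambda\sqrt{n\log T}.$$

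Since $EG\ge c(\Theta+n^{-1/4}\Lambda)$, we obtain

$$\mathrm{Var}(G)\le C\Lambda\sqrt{\log T}\le Cn^{1/4}\sqrt{\log T}\;EG.$$

Chebyshev's inequality again proves the claim. ∎

**Proof of Lemma A.4.** Write $N=N(\pi)$ and $Z=\beta^\top W$. Under Wiener measure,

$$E\Big[\prod_{\sigma\in S,\ \sigma>\tau}\phi_\epsilon(Z(\sigma))\,\Big|\,Z(\tau)=z\Big]\propto e^{-\lambda(\tau)|z|^2/2}.$$

Here $\lambda=0$ after $\sigma_K$, $\lambda'=\lambda^2$ between pins, and $\lambda$ jumps down by $1/\epsilon$ at each pin. By Doob's $h$-transform, $W$ has drift $-\lambda(\tau)\beta Z(\tau)$ under $\mathbb P_\pi$.

From this description, $0\le\lambda\le N$, the total variation of $\lambda$ is at most $2N$, and $\int\lambda^2\le N$. Also,

$$\int_0^1\lambda=\sum_i\log\big(1+\lambda(\sigma_i-)(\sigma_i-\sigma_{i-1})\big)\ge M(\pi).$$

We need two facts about each coordinate of $Z$ under $\mathbb P_\pi$. First, its variance at $\tau$ is at most $1/\lambda(\tau)$, because its density is a centred Gaussian density multiplied by $e^{-\lambda(\tau)z^2/2}$. Second, its increment over an interval of length $\delta$ has variance at most $\delta$, because tilting by $L_\pi$ decreases the covariance.

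Let $h=T^{-1/(s+1)}$, so that $h\ge1/T$ and $hN\to0$. Let $\omega$ be a smooth probability density supported in $[0,1]$, and extend $\lambda$ by zero beyond $1$. Define

$$\bar\lambda(\tau)=\int\lambda(\tau+hu)\,\omega(u)\,du,\qquad b(\tau)=\bar\lambda(\tau)/T+1/T^2.$$

Then $b>0$. For $j\le s$,

$$|b^{(j)}|\le CN/(Th^j)+T^{-2}\le ChN+T^{-2}\to0.$$

For large $T$ we have $a_t\ge3b(\tau_t)/2$. Hence

$$A_T\ge\tfrac32\big(M(\pi)-hN-2N/T\big)\ge M(\pi).$$

The law $P_{\beta,b}$ is that of $(\sqrt T\,W(\tau_t))_t$ when $W$ has drift $-Tb(\tau_t)\beta Z(\tau_{t-1})$ on $(\tau_{t-1},\tau_t]$. By Girsanov's theorem, the Kullback–Leibler divergence between the two sampled laws is at most

$$\frac12\sum_t\int_{\tau_{t-1}}^{\tau_t}\mathbb E_\pi\Big|\big(\lambda(\tau)-\bar\lambda(\tau_t)\big)Z(\tau)+\bar\lambda(\tau_t)\big(Z(\tau)-Z(\tau_{t-1})\big)-\frac{Z(\tau_{t-1})}T\Big|^2d\tau.$$

Let $\lambda^*(\tau)$ and $\lambda_*(\tau)$ be the supremum and infimum of $\lambda$ within distance $2h$ of $\tau$. By the two facts above, each coordinate of $Z(\tau)$ has variance at most $2/\lambda^*(\tau)+4h\le3/\lambda^*(\tau)$. The first term therefore contributes at most $C\int(\lambda^*-\lambda_*)\le ChN$.

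By Jensen's inequality and $h\ge1/T$, we have $T^{-1}\sum_t\bar\lambda(\tau_t)^2\le C\int\lambda^2$. The second term thus contributes at most $CN/T$. The third contributes at most $C/T^2$. Pinsker's inequality completes the proof. ∎

**Proof of Lemma A.5.** Let $W^{(j)}(\tau)=2^jW(4^{-j}\tau)$. Each $W^{(j)}$ is a Brownian motion, and $\bar L=J^{-1}\sum_jL(W^{(j)})$.

For $i<j$, the variable $\tilde L(W^{(j)})$ depends on $W$ up to time $t_1=4^{-j}$. The variable $\tilde L(W^{(i)})$ depends on $W$ from time $t_2=4^{-i}/2$ onwards. By the Markov property, their covariance equals that of their conditional expectations given $W(t_1)$ and $W(t_2)$, respectively.

Functions of two jointly Gaussian vectors have correlation at most the largest canonical correlation (Kolmogorov and Rozanov, 1960). Here that correlation is $\sqrt{t_1/t_2}=\sqrt2\,2^{-(j-i)}$. Hence $J^{-1}\sum_j\tilde L(W^{(j)})$ has variance at most $CC_\eta/J$, and

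$$E|\bar L-1|\le2\eta+(CC_\eta/J)^{1/2}.$$

Let $T\to\infty$ and then $\eta\to0$. ∎

**Proof of Lemma A.6.** For $r\ge2$, we use only the first $r+1$ coordinates, so we may assume that $d=r+1$. We draw a uniform unit vector $u$, let $\beta$ be an orthonormal basis of $u^\perp$, and set $\epsilon=T^{-1/(2s+2)}$. Under $\mathbb P_\pi$, the process $u^\top W$ is a standard Brownian motion.

*Case $r\ge3$: one pin.* Let $S=\{1\}$. The strength is $1/\epsilon$, and the mass is at least $\log T/(2s+2)$. Averaging over the angle $\vartheta$ between $u$ and $W(1)$ gives

$$L\le C\int_0^{\pi/2}\epsilon^{-r/2}\exp\Big(-\frac{|W(1)|^2\sin^2\vartheta}{2\epsilon}\Big)\vartheta^{r-1}\,d\vartheta\le C|W(1)|^{-r}.$$

Thus $\tilde L=L\,1\{|W(1)|\ge\eta\}$ is bounded by $C\eta^{-r}$. Moreover, $E(L-\tilde L)\le\sup_\pi\mathbb P_\pi(|u^\top W(1)|<\eta)\le\eta$. The prior is tame.

*Case $r=2$: logarithmically many pins.* Let

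$$\Lambda_0=\int_{\epsilon^{1/2}}^{\epsilon^{1/4}}\frac{d\delta}\delta=\frac14\log\frac1\epsilon,\qquad K=\Big\lfloor\frac{\Lambda_0}{2C_1}\Big\rfloor,$$

where $C_1$ is the absolute constant in (A.4) below. Let $\mathcal D$ be the set of configurations $S$ with $\sigma_1\in[1/2,3/4]$ and all gaps $\sigma_i-\sigma_{i-1}$, $2\le i\le K$, in $[\epsilon^{1/2},\epsilon^{1/4}]$. For large $T$, each such $S$ lies in $[1/2,1]$. Its strength is $K/\epsilon$, and its mass is at least $(K-1)\log\epsilon^{-1/2}\ge c(\log T)^2$.

Draw $S\in\mathcal D$, independently of $u$, with density $m(S)/\bar m$, where

$$m(S)=E\prod_{\sigma\in S}\phi_\epsilon(\beta^\top W(\sigma)),\qquad\bar m=\int_{\mathcal D}m(S)\,dS.$$

The number $m(S)$ is the density at zero of the observations $\beta^\top W(\sigma_i)$, each perturbed by independent $N(0,\epsilon I_2)$ noise. For $i\ge2$, each coordinate of the $i$th observation has conditional variance at most $\sigma_i-\sigma_{i-1}+2\epsilon$ given the earlier ones. Therefore

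$$\bar m\ge c\,(1+2\epsilon^{1/2})^{-K}\Big(\frac{\Lambda_0}{2\pi}\Big)^{K-1}\ge c\Big(\frac{\Lambda_0}{2\pi}\Big)^{K-1}.$$

For $\eta\in(0,1)$, let

$$\mathcal X_u=\{x:|u^\top x|\ge\eta,\ |\beta^\top x|\le\epsilon^{1/3}\}.$$

With $E_u$ denoting the average over $u$, define

$$\tilde L=\frac1{\bar m}\,E_u\int_{\mathcal D}\prod_{\sigma\in S}\phi_\epsilon(\beta^\top W(\sigma))\,1\{W(\sigma)\in\mathcal X_u\}\,dS.$$

Under $\mathbb P_\pi$, each coordinate of $\beta^\top W(\sigma)$ has variance at most $\epsilon$ for $\sigma\in S$. The diameter of $S$ tends to zero, and $K\epsilon^{1/3}\to0$. Hence $E\tilde L\ge1-C\eta-o(1)$.

To bound $E\tilde L^2$, take independent copies $(u,S)$ and $(u',S')$, and let $\beta'$ correspond to $u'$. Let $\vartheta\in[0,\pi/2]$ be the angle between the lines spanned by $u$ and $u'$. It has density $\sin\vartheta$. Fix the order in which the points of $S$ and $S'$ interleave. Using the Markov property, integrate out the $2K$ points and their times from last to first.

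If a point follows one from the same set, the gap lies in $[\epsilon^{1/2},\epsilon^{1/4}]$. From any previous position $x$, that step contributes at most

$$\int_{\epsilon^{1/2}}^{\epsilon^{1/4}}\phi_{\delta+\epsilon}(\beta^\top x)\,d\delta\le\frac{\Lambda_0}{2\pi}.$$

If a point of $S'$ follows a point of $S$, the previous position $x$ lies in $\mathcal X_u$, so $|\beta'^\top x|\ge\eta\sin\vartheta-\epsilon^{1/3}$. That step contributes at most

$$\int_0^1\phi_{\delta+\epsilon}(\beta'^\top x)\,d\delta\le\frac1{2\pi}\min\Big\{\log\Big(1+\frac1\epsilon\Big),\ C+2\log_+\frac1{|\beta'^\top x|}\Big\}\le\frac U{2\pi},$$

where

$$U=C_1\Big(1+\log\frac1{\eta\sin\vartheta}\Big). \tag{A.4}$$

For the last inequality, use the first entry of the minimum if $\eta\sin\vartheta<2\epsilon^{1/3}$, and the second entry otherwise. The reverse switch is symmetric. The first of the $2K$ points contributes at most $1$.

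An interleaving with $j\ge1$ switches is determined by its first letter and by two compositions of $K$, whose numbers of parts are then fixed and sum to $j+1$. By Vandermonde's identity, there are at most $2\binom{2K-2}{j-1}$ such interleavings. With $E_\vartheta$ denoting the average over $\vartheta$, we obtain

$$E\tilde L^2\le C\,E_\vartheta\sum_{j\ge1}\binom{2K-2}{j-1}\frac{U^j}{\Lambda_0^{j-1}}\le C\,E_\vartheta\big[Ue^{2KU/\Lambda_0}\big]\le C\int_0^{\pi/2}U\,\frac{e}{\eta\sin\vartheta}\,\sin\vartheta\,d\vartheta.$$

The last integral is finite and does not depend on $T$. The prior is tame.

*Case $r=1$: a fractal set of pins.* Fix a unit vector $\beta$ and let $Z=\beta^\top W$. Define

$$\chi(\gamma)=\frac{\gamma\,\Gamma(1/4)^2}{\Gamma(1-\gamma)\,\Gamma(1/2+\gamma)}.$$

We have $\Gamma(1/4)^2<13.15$, $\Gamma(8/9)>1.06$ and $\Gamma(11/18)>1.43$, so $\chi(1/9)<1$. By continuity, we can fix $1/9<\gamma'<\gamma<1/4$ with $\chi(\gamma)<1$.

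Let $\mathcal R$ be the closed range of a $\gamma$-stable subordinator whose starting point is uniform on $[1/2,3/4]$. We use the following passage law (Bertoin, 1996, Chapter III, Proposition 2). Consider a level at distance $x$ above the starting point. Its distances to the preceding and following points of the range are $xu$ and $xy$, where $(u,y)$ has density

$$\frac{\gamma\sin\pi\gamma}\pi\,(1-u)^{\gamma-1}(u+y)^{-1-\gamma},\qquad0<u<1,\quad y>0. \tag{A.5}$$

Let $K=\lceil A_T^*/\log2\rceil$ and $\epsilon=K^{-1/\gamma'}$. Put $\sigma_1=\min\mathcal R$, and let $\sigma_{i+1}$ be the first point of $\mathcal R$ after $\sigma_i+\epsilon$. All gaps exceed $\epsilon$, so $M(\pi)\ge K\log2\ge A_T^*$. The strength is $K^{1+1/\gamma'}$. Since $1+1/\gamma'<10$, it is at most $T^{\zeta/(s+1)}$ for some $\zeta<1$.

By (A.5), $E\min(\sigma_{i+1}-\sigma_i,1/4)\le C\epsilon^\gamma$. Hence $\Pr(\sigma_K>1)\le CK\epsilon^\gamma\to0$. Our prior is the law of $S$ conditional on $\sigma_K\le1$. This conditioning changes the second moment bound below by a factor $1+o(1)$. We show that $EL^2\le C$, so that $\tilde L=L$ will do.

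Let $(\mathcal R',S')$ be an independent copy of $(\mathcal R,S)$. Let $b_1<b_2$ be the two starting points, and proceed recursively. In the range that contains $b_i$, let $e_i$ be the last point before $b_{i+1}$, and let $b_{i+2}$ be the first point after $b_{i+1}$. The two ranges then occupy the disjoint runs $[b_i,e_i]$ in alternation. Put

$$x_i=b_{i+1}-b_i,\qquad u_i=b_{i+1}-e_i.$$

By the strong Markov property, the pairs $(u_i,x_{i+1})/x_i$ are i.i.d. with density (A.5), and they are independent of $x_1$. For $m\ge2$, define

$$Y_m=1\{b_m\le1\}\;u_{m-1}^{-1/2}\prod_{i=1}^{m-2}\Big(\frac{u_i+x_{i+1}}{u_i}\Big)^{1/2}.$$

Let $p=3/4-\gamma\in(1/2,1)$. Given $x_{m-1}$ and the earlier steps, the mean of $u_{m-1}^{-1/2}$ is $Cx_{m-1}^{-1/2}$, which is finite because $\gamma<1/2$. Moreover,

$$1\{x_{m-1}\le1\}\,x_{m-1}^{-1/2}\le x_{m-1}^{-p}=x_1^{-p}\prod_{i=1}^{m-2}(x_{i+1}/x_i)^{-p}.$$

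Under (A.5), integration over $y$ and then over $u$ gives two beta integrals:

$$E\Big[\Big(\frac{u+y}u\Big)^{1/2}y^{-p}\Big]=\frac{\gamma\sin\pi\gamma}\pi\,\mathrm B\big(\tfrac14+\gamma,\tfrac14\big)\,\mathrm B\big(\gamma,\tfrac14\big)=\chi(\gamma).$$

The variable $x_1$ has a bounded density and $p<1$, so $Ex_1^{-p}<\infty$. We conclude that

$$\sum_{m\ge2}EY_m\le C\,Ex_1^{-p}\sum_{m\ge2}\chi(\gamma)^{m-2}<\infty. \tag{A.6}$$

Since $Y_m\ge1\{b_m\le1\}$, the number $m^*$ of runs that start in $[0,1]$ is finite almost surely.

Now fix $S,S'\subset[0,1]$, with pinnings $\pi$ and $\pi'$. Perturb the values of $Z$ on $S$ and on $S'$ by independent $N(0,\epsilon)$ noise. Let $\Sigma_1$, $\Sigma_2$ and $\Sigma_{12}$ be the marginal and joint covariance matrices of the two perturbed vectors. Each expectation of a product of factors $\phi_\epsilon$ is a Gaussian density at zero. Therefore

$$E[L_\pi L_{\pi'}]=\Big(\frac{\det\Sigma_1\det\Sigma_2}{\det\Sigma_{12}}\Big)^{1/2}.$$

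This is the exponential of the mutual information between the two vectors. By the data processing inequality, it can only increase if we remove the noise and add further observation times to either vector. Add the points $b_1,e_1,\dots,b_{m^*-1},e_{m^*-1},b_{m^*}$, each to the set whose range contains it.

The covariance determinant of Brownian motion at finitely many times is the product of the successive gaps, starting from zero. The gaps inside the runs cancel from the ratio. The numerator retains $b_1$, $b_2$ and the gaps $b_{i+2}-e_i=u_i+x_{i+1}$ for $i\le m^*-2$. The denominator retains $b_1$ and the gaps $u_i$ for $i\le m^*-1$. Thus

$$E[L_\pi L_{\pi'}]\le\sqrt{b_2}\;Y_{m^*}\le\sum_{m\ge2}Y_m.$$

Averaging over the two copies and using (A.6) gives $EL^2\le C$. The prior is tame. ∎
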